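# A SHORT PROOF OF THE EIGENVALUE AND TERMINATION THEOREMS FOR CONSTRAINT PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint preconditioner for a saddle-point matrix with $n$ variables, $m$ constraints, and zero $(2,2)$ block alters only the leading block. Keller, Gould, and Wathen showed that $2m$ eigenvalues of the preconditioned matrix equal 1, that the others belong to a reduced matrix of order $n-m$, and that, under a definiteness assumption, its Krylov subspaces have dimension at most $n-m+2$. These results are derived here in a few lines by reversing the order of a matrix product twice. The proof assumes only that the preconditioner is nonsingular. The sharper bound $k+2$ follows when the reduced matrix is diagonalizable with $k$ distinct eigenvalues, and an example shows that it can fail without diagonalizability.

**Key words.** constraint preconditioning, saddle-point matrices, minimum polynomial, Krylov subspace methods

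**AMS subject classifications.** 65F08, 65F10, 15A18

## 1. Introduction.

This paper concerns linear systems with coefficient matrix $\mathcal A$ and *constraint preconditioner* $\mathcal G$, where

$$
\mathcal A=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\qquad
\mathcal G=\begin{bmatrix}G&B^T\\B&0\end{bmatrix},
\tag{1.1}
$$

with $A,G\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$, and $1\le m\le n$. Our one standing assumption is that $\mathcal G$ is nonsingular. The rows of $B$ are then independent. We let the columns of $Z\in\mathbb R^{n\times(n-m)}$ be any basis of the nullspace of $B$, and write $\mathcal P=\mathcal G^{-1}\mathcal A$.

*Example 1.1 (equality constrained optimization).* For symmetric $A$, the optimality conditions for minimizing $\frac12x^TAx-c^Tx$ on the set $Bx=g$ have coefficient matrix $\mathcal A$. The preconditioner keeps the constraints and substitutes a simpler Hessian $G$. The two Hessians, restricted to feasible directions, are $Z^TAZ$ and $Z^TGZ$.

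If $\mathcal A$ is nonsingular and arithmetic is exact, the number of steps that GMRES takes on the preconditioned system with initial residual $b$ is at most the dimension of

$$
\mathcal K(\mathcal P,b)=\operatorname{span}\{b,\mathcal Pb,\mathcal P^2b,\dots\};
$$

see Saad and Schultz [11]. The main results of Keller, Gould, and Wathen [7], for symmetric $A$ and $G$, are the following.

(a) The spectrum of $\mathcal P$ consists of $2m$ copies of 1 and the $n-m$ eigenvalues of the pencil $Z^TAZ-\lambda Z^TGZ$ [7, Theorem 2.1].

(b) If $m=n$, or if $Z^TGZ$ is positive definite, then $\dim\mathcal K(\mathcal P,b)\le n-m+2$ for all $b$ [7, Theorems 3.2 and 3.5].

Two approaches to such results are standard. The proof in [7] uses an orthogonal factorization of $B^T$, a congruence, and block interchanges to reach a $3\times3$ block triangular form. For (b), it then expands a polynomial in that form, following one of the blocks through a recurrence. Cao [2] extended the analysis to nonsymmetric matrices. The other approach writes out $\mathcal G^{-1}$ in terms of $G^{-1}$ and $(BG^{-1}B^T)^{-1}$ and studies the resulting projections; see Lukšan and Vlček [9], whose work precedes [7], as well as Rozložník and Simoncini [10] and de Sturler and Liesen [3]. Those formulas require a nonsingular $G$, which (a) and (b) do not. Loghin [8] refined the results of [7] and treated $G$ with a nontrivial kernel. We know [8] only from its abstract, so our comparison of proofs does not cover it, and we claim no priority for the refinements that accompany our proof.

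The proof given here needs no change of basis, triangular form, recurrence, or formula for the whole of $\mathcal G^{-1}$. We write $\mathcal P-I$ as a product, reverse the factors, and do the same once more. Each reversal lowers the order by $m$ and accounts for at most one degree of the minimum polynomial. This produces both the $2m$ in (a) and the $2$ in (b).

The ingredients are classical, and we prove them where they are used. One is the relation between $XY$ and $YX$; see Horn and Johnson [6, Theorem 1.3.22] and Flanders [4]. Chains of such reversals are familiar from the strong shift equivalence of Williams [13]. The other is the expression $Z(Z^TGZ)^{-1}Z^T$ for the leading block of $\mathcal G^{-1}$; see Benzi, Golub, and Liesen [1] and Gould, Hribar, and Nocedal [5]. It also occurs in [7, section 4.1], as a device for implementation. Our first reversal corresponds to the reduction to order $n$ in [3, 9, 10]. The contribution is to combine these ingredients so that (a) and (b) can both be read from the single line (2.3).

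Section 2 treats eigenvalues and eigenvectors, and section 3 treats Krylov subspaces. The proof of (a) ends with Theorem 2.1, and (b) needs only Theorem 3.1 in addition.

## 2. Preconditioning $\mathcal A$.

If $X\in\mathbb R^{p\times q}$ and $Y\in\mathbb R^{q\times p}$ with $p\ge q$, then

$$
\det(tI-XY)=t^{p-q}\det(tI-YX).
\tag{2.1}
$$

Indeed, for $t\ne0$ both polynomials equal $\det\left[\begin{smallmatrix}tI&X\\Y&I\end{smallmatrix}\right]$, as one sees by pivoting on either diagonal block. The case $m=n$ is covered below by the usual conventions: an empty matrix has determinant 1 and minimum polynomial 1, and a product with inner dimension zero vanishes.

### 2.1. Eigenvalue distribution.

Put $E=A-G$ and $J=\begin{bmatrix}I&0\end{bmatrix}^T\in\mathbb R^{(n+m)\times n}$, so that $\mathcal A-\mathcal G=JEJ^T$. Split $\mathcal G^{-1}J$ into its first $n$ rows $K$ and its last $m$ rows $L$. Then

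$$
GK+B^TL=I,\qquad BK=0.
$$

By the second equation, $K=ZH$ for some $H$. Multiplying the first by $Z^T$ gives $(Z^TGZ)H=Z^T$. The right-hand side has rank $n-m$, so $Z^TGZ$ is nonsingular and $H=(Z^TGZ)^{-1}Z^T$. Define

$$
S=(Z^TGZ)^{-1}Z^TAZ,\qquad U=\mathcal G^{-1}JE,\qquad W=HE.
\tag{2.2}
$$

Since $J^TU=KE=ZHE$ and $HEZ=(Z^TGZ)^{-1}Z^T(A-G)Z$, we have

$$
\boxed{\;\mathcal P-I=UJ^T,\qquad J^TU=ZW,\qquad WZ=S-I.\;}
\tag{2.3}
$$

These three matrices have orders $n+m$, $n$, and $n-m$. Two applications of (2.1) therefore give

$$
\det(tI-UJ^T)=t^m\det(tI-ZW)=t^{2m}\det(tI-WZ).
$$

Setting $t=\lambda-1$ completes the proof of (a), in the following form.

**THEOREM 2.1.** *Let $\mathcal A$ and $\mathcal G$ be as in (1.1), with $\mathcal G$ nonsingular. Then $Z^TGZ$ is nonsingular and*

$$
\det(\lambda I-\mathcal P)=(\lambda-1)^{2m}\det(\lambda I-S).
$$

*Thus the eigenvalues of $\mathcal P$, counted with algebraic multiplicity, are*

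1. *$2m$ copies of 1, and*
2. *the $n-m$ eigenvalues of $Z^TAZw=\lambda Z^TGZw$, which may include further copies of 1.*

*Remark 2.2.* Suppose that $A$ and $G$ are symmetric and that $M=Z^T(\gamma A+\sigma G)Z$ is positive definite for some real $\gamma$ and $\sigma$. Then

$$
MS=\gamma\,(Z^TAZ)(Z^TGZ)^{-1}(Z^TAZ)+\sigma Z^TAZ
$$

is symmetric, and $S$ is similar to the symmetric matrix $M^{-1/2}(MS)M^{-1/2}$. Hence $S$ is diagonalizable and the spectrum of $\mathcal P$ is real. This includes the cases, noted in [7], in which $Z^TGZ$ or $Z^TAZ$ is positive definite.

### 2.2. Eigenvector distribution.

The factors in (2.3) also carry eigenvectors from one matrix to the next. Together with Remark 2.2, the next result gives [7, Theorem 2.3].

**THEOREM 2.3.** *Let $\mathcal A$ and $\mathcal G$ be as in (1.1), with $\mathcal G$ nonsingular.*

1. *A vector $\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]$ is fixed by $\mathcal P$ if and only if $Ax=Gx$.*
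2. *For complex $\lambda\ne1$, the map $w\mapsto(\lambda-1)^{-1}UZw$ is a bijection from $\ker(S-\lambda I)$ onto $\ker(\mathcal P-\lambda I)$. The image of $w$ has the form $\left[\begin{smallmatrix}Zw\\y\end{smallmatrix}\right]$.*

*If $S$ is diagonalizable, a maximal independent set of eigenvectors of $\mathcal P$ thus has $m+i+j$ members, where $i=\dim\ker(A-G)$ and $j$ counts, with multiplicity, the eigenvalues of $S$ other than 1.*

*Proof.* Part 1 holds because $\mathcal P-I=(\mathcal G^{-1}J)EJ^T$ and $\mathcal G^{-1}J$ has independent columns.

For part 2, put $\mu=\lambda-1\ne0$. For any $X$ and $Y$ as in (2.1), $X$ maps $\ker(YX-\mu I)$ bijectively onto $\ker(XY-\mu I)$, with inverse $\mu^{-1}Y$. Apply this first to $(X,Y)=(Z,W)$ and then to $(X,Y)=(U,J^T)$. The upper block of the image of $w$ is $\mu^{-1}J^TUZw=\mu^{-1}ZWZw=Zw$.

The count follows by adding the dimensions of the eigenspaces. ∎

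## 3. Convergence.

If a nonzero polynomial annihilates $\mathcal P$, its degree bounds the dimension of every Krylov subspace of $\mathcal P$. Such a polynomial comes directly from (2.3).

**THEOREM 3.1.** *Let $\mathcal A$ and $\mathcal G$ be as in (1.1), with $\mathcal G$ nonsingular. For every polynomial $f$,*

$$
(\mathcal P-I)^2f(\mathcal P)=UZ\,f(S)\,WJ^T.
\tag{3.1}
$$

*Consequently $\dim\mathcal K(\mathcal P,b)\le d+2$ for all $b$, where $d$ is the degree of the minimum polynomial of $S$. In particular, this dimension is*

1. *at most $n-m+2$ in all cases, and hence at most 2 if $m=n$;*
2. *at most $k+2$ if $S$ is diagonalizable with $k$ distinct eigenvalues.*

*Proof.* For $\ell\ge0$, regrouping the factors in (2.3) gives

$$
(\mathcal P-I)^{\ell+2}=U(J^TU)^{\ell+1}J^T=U(ZW)^{\ell+1}J^T=UZ(S-I)^\ell WJ^T.
$$

Every polynomial is a linear combination of the powers $(t-1)^\ell$, so (3.1) follows. Its right-hand side vanishes when $f$ is the minimum polynomial of $S$. Finally, $d\le n-m$ by the Cayley–Hamilton theorem, and $d=k$ in case 2. ∎

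Part 1 is statement (b), without any symmetry or definiteness assumption. Both bounds are attained for all dimensions.

*Example 3.2 (sharpness).* Let $A_1$ and $G_1$ be symmetric and nonsingular of order $n-m$, and take

$$
A=\begin{bmatrix}A_1&0\\0&I_m\end{bmatrix},\qquad
G=\begin{bmatrix}G_1&0\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&I_m\end{bmatrix},\qquad
Z=\begin{bmatrix}I\\0\end{bmatrix}.
$$

Both $\mathcal A$ and $\mathcal G$ are symmetric, indefinite, and nonsingular, and

$$
S=G_1^{-1}A_1,\qquad
\mathcal P=\begin{bmatrix}S&0&0\\0&I_m&0\\0&I_m&I_m\end{bmatrix}.
$$

Choose $G_1=I$, and let $A_1$ be diagonal with exactly $k$ distinct diagonal entries, all greater than 1. If $b$ is the vector of ones, then $f(\mathcal P)b=0$ forces $f$ to vanish at these $k$ values and to satisfy $f(1)=f'(1)=0$. Hence $\dim\mathcal K(\mathcal P,b)=k+2$. The choice $k=n-m$ attains the bound in part 1.

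The bound $k+2$ is printed in [7, Theorem 3.7] with neither a diagonalizability nor a definiteness hypothesis. Its proof follows that of [7, Theorem 3.5], so a positive definite $Z^TGZ$ was presumably intended. That case is covered by Remark 2.2 and Theorem 3.1. Read literally, the printed statement is false.

*Example 3.3 (a defective reduced matrix).* In the construction of Example 3.2, take $n=3$, $m=1$, and

$$
G_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
A_1=\begin{bmatrix}0&2\\2&1\end{bmatrix},\qquad\text{so that}\qquad
S=\begin{bmatrix}2&1\\0&2\end{bmatrix}.
$$

Here $k=1$. For $b=\begin{bmatrix}0&1&1&0\end{bmatrix}^T$ we have $f(\mathcal P)b=\begin{bmatrix}f'(2)&f(2)&f(1)&f'(1)\end{bmatrix}^T$, which is zero only if $(t-1)^2(t-2)^2$ divides $f$. Thus $\dim\mathcal K(\mathcal P,b)=4>k+2$.

As a by-product, (3.1) determines the whole Jordan form of $\mathcal P$ in the definite case.

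**THEOREM 3.4.** *Let $\mathcal A$ and $\mathcal G$ be as in (1.1), with $\mathcal G$ nonsingular, $A$ and $G$ symmetric, and $Z^TGZ$ positive definite. With $E=A-G$, put*

$$
r_1=\operatorname{rank}E,\qquad r_2=\operatorname{rank}EZ,\qquad r_3=\operatorname{rank}Z^TEZ.
$$

*At the eigenvalue 1, the matrix $\mathcal P$ has $n+m-2r_1+r_2$ Jordan blocks of order one, $r_1-2r_2+r_3$ of order two, $r_2-r_3$ of order three, and none larger. All its other Jordan blocks have order one.*

*Proof.* The last assertion follows from Theorems 2.1 and 2.3, because $S$ is diagonalizable by Remark 2.2.

The three ranks do not depend on the basis $Z$, so we may choose it with $Z^TGZ=I$. Then $W=Z^TE$, and $N=S-I=WZ=Z^TEZ$ is symmetric. By (2.3) and (3.1),

$$
\mathcal P-I=\mathcal G^{-1}JEJ^T,\qquad
(\mathcal P-I)^{\ell+2}=\mathcal G^{-1}J\,(W^TN^\ell W)\,J^T\quad(\ell\ge0).
$$

The outer factors $\mathcal G^{-1}J$ and $J^T$ preserve rank. Hence $\mathcal P-I$ has rank $r_1$, and its square has rank $\operatorname{rank}W^TW=r_2$. All higher powers have rank $r_3$, since for $\ell\ge1$

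$$
r_3\ge\operatorname{rank}W^TN^\ell W\ge\operatorname{rank}Z^TW^TN^\ell WZ=\operatorname{rank}N^{\ell+2}=r_3.
$$

The number of Jordan blocks at 1 of order at least $s$ is $\operatorname{rank}(\mathcal P-I)^{s-1}-\operatorname{rank}(\mathcal P-I)^s$, and the stated counts follow by subtraction. ∎

## 4. Conclusion.

For every nonsingular constraint preconditioner of the form (1.1), two reversals of a product lead from $\mathcal P-I$ to $S-I$. Taking determinants in (2.3) gives the eigenvalue theorem of Keller, Gould, and Wathen, and taking powers gives their bound $n-m+2$. Neither step uses symmetry, definiteness, or an inverse of $G$. Further assumptions enter only in the finer statements about real eigenvalues, the number of eigenvectors, the bound $k+2$, and the Jordan form.
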